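# Optimal bases for nonlinear PDEs: asymptotic equivalence of Kolmogorov widths and Bayesian homogenization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Which $n$ linear observations determine the solution of a PDE most accurately? For discretized linear equations, Chen, Ding, Li and Wright showed that the leading singular vectors of the solution operator optimize both the Kolmogorov $n$-width and the Bayesian posterior variance. We prove a nonlinear version, with sharp constants as $n\to\infty$. We assume an injective solution map with a continuous invertible linearization and polynomially decaying singular values. The nonlinearity need not be small. Suppose that the prior has a density with respect to the Gaussian prior and that the observation noise is of the order of the $n$-th singular value. Then the best squared error of any adaptive scheme is asymptotic, in probability, to an explicit sum over the Kolmogorov widths of the linearization at the unknown solution. The singular vectors of an estimated linearization attain this error, and they are asymptotically the only choice, in a weighted sense. The same construction is asymptotically optimal in the worst case under small bounded noise. For monotone semilinear elliptic equations of polynomial growth, with rough coefficients and in dimension at most three, we also treat exact observations. There the fixed basis of the linear part is asymptotically optimal for both criteria.

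## 1. Introduction

If only $n$ numbers may be read off the solution of a nonlinear PDE, which should they be?

For linear equations there are two standard criteria. The Kolmogorov $n$-width [13] asks for the $n$-dimensional space that best approximates all solutions with bounded source. Owhadi's Bayesian homogenization [12] models the source as white noise and judges test functions by the posterior variance they leave. Chen, Ding, Li and Wright [3, Theorem 2.4] connected the two for a discretized linear equation with distinct singular values and exact, nonadaptive observations. They showed that the variance-minimizing test functions are exactly those spanning the leading left singular space, which attains the $n$-width. For linear Gaussian problems, infinite dimensions, adaptivity and noise are covered by information-based complexity [14, 16].

Much less is known for nonlinear equations, whose solutions are not Gaussian. Section 4 of [3] reuses the basis of the linear part and bounds its error from above, without comparing it with other bases. Upper bounds for widths under nonlinear maps appear in [5, 11, 17]. For finitely many parameters, [1] relates local SVD modes to the tangent space of the solution manifold. Gaudlitz and Wang [6] prove Gaussian posterior asymptotics for nonlinear PDEs under a given random collocation design. Choosing a design by linearization is an old idea [4, 9]. Closest in spirit is the work of Hofmann, Müller-Gronbach and Ritter [8], who find exact error constants for scalar stochastic differential equations under linear observations of the driving Brownian motion. We know of no sharp lower bound for adaptive observations of the solution of a nonlinear PDE.

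Two questions remain.

- *Do the two criteria still select the same basis when the equation is nonlinear?*
- *Can one observe that basis, although it may depend on the unknown solution?*

Both answers are yes as $n\to\infty$, under the regularity and decay conditions of Assumption 2.1. The basis consists of the left singular vectors of the solution map linearized at the true solution. Our main result, Theorem 2.6, gives nonlinear versions of both halves of [3, Theorem 2.4]: this basis is Bayes optimal, and every optimal scheme nearly spans it. It applies, for example, to nonlinear diffusion in rough media.

That theorem has two restrictions. It needs observation noise, which cannot be dropped under our assumptions (Remark 2.7). Its conclusions hold in probability, and we obtain the mean-square form only for compactly supported priors with bounded density. For monotone semilinear equations, Theorem 4.2 removes both restrictions. It rests on a nonasymptotic inequality, Theorem 4.1, which contains the equivalence of [3] as a special case.

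Section 2 sets up the two criteria and connects them. Section 3 constructs the optimal observations, and Section 4 treats semilinear equations. The Bayesian lower bound is proved in Appendix A, and the facts on elliptic equations in Appendix B.

## 2. Two concepts of optimality

Let $X,Y$ be real separable Hilbert spaces. Let $S:X\to Y$ be an injective Hilbert–Schmidt operator with dense range, the solution operator of a linear reference equation. Write $Sv_j=\lambda_je_j$ for its SVD, with $\lambda_1\ge\lambda_2\ge\dots$. Let $P_m$ project $Y$ onto $U_m=\operatorname{span}\{e_j:j\le m\}$, and let $Q_m$ project $X$ onto the closed span of $\{v_j:j>m\}$.

We write the solution of the nonlinear equation as
$$u=\Phi(z),\qquad z=Sf .$$
If $f=\xi$ is white noise, then $z=\sum_j\lambda_j\xi_je_j$ with independent standard normal $\xi_j$. Its law is denoted by $\gamma$.

**Assumption 2.1.**

1. $\lambda_j\asymp j^{-\alpha}$ for some $\alpha>1/2$.
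2. $E$ is a separable Banach space, continuously embedded in $Y$ and containing every $e_j$. The series for $z$ converges in mean square in $E$.
3. $\mathcal O\subset E$ is open, and $\Phi:\mathcal O\to Y$ is injective and Fréchet differentiable. Each $\Phi'(z)$ extends to a bounded invertible operator $B(z)$ on $Y$, and $B$ is continuous from $\mathcal O$ to the operator norm.

**Remark 2.2.** Appendix B verifies the assumption for two classes of Dirichlet problems. The first is
$$-\nabla\cdot(\kappa(x)a(u)\nabla u)+g(u)=f\quad\text{in }\Omega. \tag{2.1}$$
Here $\Omega\subset\mathbb R^d$ is bounded and Lipschitz, $d\le3$, and $\kappa$ is symmetric, measurable, bounded and uniformly elliptic. The function $a$ is continuous with $\inf a>0$, and $g\in C^1$ satisfies $g(0)=0$ and $g'\ge0$. We take $X=Y=L^2(\Omega)$, $\mathcal O=E=C(\bar\Omega)$ and $S=L^{-1}$, where $L=-\nabla\cdot\kappa\nabla$. The second class is $-\nabla\cdot\mathbf a(x,\nabla u)=f$, with smooth uniformly elliptic data, a smoother prior, and errors measured in $H_0^1$.

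The linearized solution operator is $A(z)=B(z)S$. Let $s_j(z)$ be its singular values and $\varphi_j(z)$ its left singular vectors. Then $s_j(z)\asymp\lambda_j$, uniformly on compact subsets of $\mathcal O$.

We use two consequences of Assumption 2.1. First, $SQ_mh=\mathbb E_\gamma[\langle\xi,h\rangle(z-P_mz)]$ gives $\|SQ_m\|_{X\to E}\to0$. In particular $S:X\to E$ is compact.

Second, fix a compact $\mathcal C\subset\mathcal O$ and $\varepsilon\in(0,1/3]$. There is $\rho>0$ such that, for each $z\in\mathcal C$, the closed $E$-ball $D(z)$ of radius $\rho$ lies in $\mathcal O$ and $\|B(\cdot)B(z)^{-1}-I\|\le\varepsilon$ on it. Hence, for $z',z''\in D(z)$ and all $j$,
$$\|\Phi(z')-\Phi(z'')-B(z)(z'-z'')\|\le\varepsilon\|B(z)(z'-z'')\|,\qquad \Big|\frac{s_j(z')}{s_j(z)}-1\Big|\le\varepsilon. \tag{2.2}$$

A *scheme* with budget $n$ reads
$$y_i=\langle u,\ell_i\rangle+\eta_i,\qquad i=1,\dots,n,$$
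and returns a measurable function $\hat u$ of $y$. The test functions $\ell_i$ are orthonormal in $Y$, and each may depend measurably on the earlier data. We write $M$ for the isometry $\mathbb R^n\to Y$ with columns $\ell_i$, and also for its range.

### 2.1. Kolmogorov widths

The $n$-width of $\mathcal U\subset Y$ is $\mathcal K_n(\mathcal U)=\inf_{\dim V\le n}\sup_{u\in\mathcal U}\operatorname{dist}(u,V)$. As $t\to0$, the sets
$$\{t^{-1}(\Phi(z+tSh)-\Phi(z)):\|h\|\le1\}$$
converge in Hausdorff distance to the image of the unit ball under $A(z)$. That ellipsoid has width $s_{n+1}(z)$, attained by $\varphi_1(z),\dots,\varphi_n(z)$. We call these the *local Kolmogorov width* and the *local Kolmogorov basis*.

The local widths govern the global worst-case problem. Suppose that the compact set $\mathcal C_r=\{Sf:\|f\|\le r\}$ lies in $\mathcal O$, where $r>0$. Let $\mathcal E_n(\sigma)$ be the least worst-case error of a scheme over $\|f\|\le r$ and $\sum_i\eta_i^2\le\sigma^2$. Put
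$$\omega_n=\sup_{\|f\|\le r}(r^2-\|f\|^2)^{1/2}s_{n+1}(Sf),\qquad\text{so that }\omega_n\asymp\lambda_n.$$

**Theorem 2.3.** *Under Assumption 2.1, for each $\varepsilon\in(0,1)$ there is $k$ such that, for all large $n$,*
$$\mathcal E_n(\sigma)\ge(1-\varepsilon)\,\omega_{n+k}\quad(\sigma\ge\varepsilon\lambda_n),\qquad \mathcal E_n(\sigma)\le(1+\varepsilon)\,\omega_{n-k}+2\sigma\quad(0\le\sigma\le\lambda_n).$$
*Algorithm 1 below satisfies the upper bound.*

*Proof of the lower bound.* Apply (2.2) on $\mathcal C_r$ with a small tolerance $\varepsilon'$, and choose $k$ with $r\|SQ_k\|_{X\to E}\le\rho$. Given $\|f\|<r$, put
$$f_0=f-Q_kf,\qquad z_0=Sf_0,\qquad A=A(z_0),\qquad t=(r^2-\|f\|^2)^{1/2}.$$
Let $M$ be the test functions chosen on the exact data of $u_0=\Phi(z_0)$.

The span of the first $n+k+1$ right singular vectors of $A$ contains $h\ne0$ with $Q_kh=h$ and $M^*Ah=0$. Scale it so that $\|Ah\|=t\,s_{n+k+1}(z_0)$. Then $\|h\|\le t$, so $\|f_0\pm h\|\le r$ and $z_0\pm Sh\in D(z_0)$.

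By (2.2), the solutions $\Phi(z_0\pm Sh)$ differ from $u_0\pm Ah$ by at most $\varepsilon'\|Ah\|\le C\varepsilon'\lambda_n$. If $C\varepsilon'\le\varepsilon$, both are compatible with the data $M^*u_0$. For one of them the error is at least
$$(1-\varepsilon')\|Ah\|\ge\frac{1-\varepsilon'}{1+\varepsilon'}\,t\,s_{n+k+1}(Sf).$$
Take the supremum over $f$. ∎

The upper bound is proved in Section 3.

### 2.2. The Bayesian criterion

Now let the $\eta_i$ be independent $N(0,\delta)$ variables, independent of $u$. Consider first a linear model $u=u_0+A\xi$, and put $\Gamma=AA^*$. The posterior is Gaussian with covariance
$$\Sigma(A,M)=\Gamma-\Gamma M(M^*\Gamma M+\delta I)^{-1}M^*\Gamma\le\Gamma. \tag{2.3}$$
This remains true for adaptive schemes, with $M$ the realized test functions [14, 16]. To see it, condition on one observation at a time and note that $\ell_i$ is fixed once the earlier data are known.

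For $A$ with singular values $s_j$, set
$$w_j=\frac{s_j^2}{s_j^2+\delta},\qquad R_n(A)=\sum_{j\le n}\frac{\delta s_j^2}{s_j^2+\delta}+\sum_{j>n}s_j^2 .$$
This is the trace of (2.3) when the first $n$ left singular vectors are observed. We need two elementary facts about the linear model.

**Lemma 2.4.** *Let $G$ be Gaussian in $Y$ with covariance $\Sigma$, and let $\|\Sigma\|\le t^2$. For all $x\in Y$ and $b>0$,*
$$\mathbb E\,e^{-b\|G-x\|^2}\le\exp\Big(-\frac{b\operatorname{Tr}\Sigma}{1+bt^2}\Big).$$

*Proof.* Integrate in an eigenbasis of $\Sigma$, with eigenvalues $\sigma_j$. The left side is at most $\prod_j(1+2b\sigma_j)^{-1/2}$. Now use $\frac12\log(1+2s)\ge s/(1+s)$ for $s\ge0$. ∎

**Lemma 2.5.** *Let $A$ be injective and Hilbert–Schmidt with dense range and left singular vectors $\varphi_j$. Let $\delta\ge0$, let $\Pi$ be the orthogonal projection onto $(\Gamma+\delta)^{1/2}M$, and put $\pi_j=\langle\Pi\varphi_j,\varphi_j\rangle$. For $1\le p\le n+1$ define $t_j=\min(s_j,s_p)$ and $\Delta\varphi_j=(t_j/s_j)\varphi_j$. Then*
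$$\operatorname{Tr}\big(\Delta\Sigma(A,M)\Delta\big)\ge R_n(A)-p\delta+\sum_{j\le n}(t_j^2-s_{n+1}^2)\,w_j(1-\pi_j).$$
*Moreover, $1-\pi_j\ge(1-w_j)\operatorname{dist}(\varphi_j,M)^2$.*

*Proof.* Since $M^*\Gamma M+\delta I=M^*(\Gamma+\delta)M$, formula (2.3) gives $\langle\Sigma\varphi_j,\varphi_j\rangle=s_j^2(1-w_j\pi_j)$. With $q_j=t_j^2w_j$, the trace therefore equals
$$\sum_{j\le n}t_j^2(1-w_j)+\sum_{j>n}s_j^2+\sum_{j\le n}q_j(1-\pi_j)-\sum_{j>n}q_j\pi_j .$$
The first two sums add to at least $R_n(A)-p\delta$, because $s_j^2(1-w_j)\le\delta$. The $q_j$ are nonincreasing and $\sum_j\pi_j=n$, so the last two terms together are at least $\sum_{j\le n}(q_j-q_{n+1})(1-\pi_j)$. Also $q_j-q_{n+1}\ge(t_j^2-s_{n+1}^2)w_j$ for $j\le n$. This proves the first claim. The second follows from
$$1-\pi_j=\min_{\ell\in M}\big\|(\Gamma+\delta)^{1/2}\big((s_j^2+\delta)^{-1/2}\varphi_j-\ell\big)\big\|^2\ge\frac{\delta}{s_j^2+\delta}\operatorname{dist}(\varphi_j,M)^2.\qquad∎$$

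### 2.3. Connection

Write $R_n(z)=R_n(A(z))$. We measure the distance of $M$ from the local Kolmogorov basis by
$$D_n(z,M)=\frac1n\sum_{j\le n}\Big(1-\frac{s_{n+1}(z)^2}{s_j(z)^2}\Big)\operatorname{dist}(\varphi_j(z),M)^2 .$$
The weights discount singular values close to $s_{n+1}$, whose vectors are nearly interchangeable. They also make $D_n$ independent of the choice of singular vectors.

**Theorem 2.6.** *Let Assumption 2.1 hold. Let $z$ have a law $\nu\ll\gamma$ with $\nu(\mathcal O)=1$, let $u=\Phi(z)$, and let the noise variance satisfy $\delta=\delta_n\asymp\lambda_n^2$.*

*(a) For every sequence of schemes and every $\varepsilon>0$,*
$$\mathbb P\big(\|u-\hat u_n\|^2\le(1-\varepsilon)R_n(z)\big)\to0 .$$

*(b) With suitable parameters, Algorithm 1 makes $o(n)$ preliminary observations, then observes an estimated local Kolmogorov basis, and achieves*
$$\|u-\hat u_n\|^2/R_n(z)\to1\quad\text{in probability}.$$
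*If $d\nu/d\gamma$ is bounded and $\nu$ has compact support in $\mathcal O$, then also*
$$\inf_{\text{schemes}}\mathbb E\operatorname{Tr}\operatorname{Cov}(u\mid y)=(1+o(1))\,\mathbb E R_n(z),$$
*and these test functions attain the infimum asymptotically.*

*(c) Conversely, if a sequence of schemes has $\|u-\hat u_n\|^2/R_n(z)\to1$ in probability, then $D_n(z,M_n)\to0$ in probability.*

If $s_j(z)\sim c(z)j^{-\alpha}$ almost surely, the weights are bounded below for $j\le(1-\theta)n$, for each fixed $\theta>0$. Part (c) then says that the mean squared sine of the principal angles between $M_n$ and the local Kolmogorov space tends to zero.

*Proof.* Put $\tau_n=n\lambda_n^2$. Both $R_n(z)$ and $n\delta w_n(z)^2$ are comparable to $\tau_n$, uniformly on compact subsets of $\mathcal O$. Appendix A shows that every sequence of schemes satisfies
$$\|u-\hat u_n\|^2\ge R_n(z)+n\delta\,w_n(z)^2D_n(z,M_n)-o_{\mathbb P}(\tau_n). \tag{2.4}$$
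This gives (a) and (c). For compactly supported $\nu$, part (a) gives $\mathbb E\|u-\hat u_n\|^2\ge(1-o(1))\mathbb ER_n(z)$. The posterior mean has mean squared error $\mathbb E\operatorname{Tr}\operatorname{Cov}(u\mid y)$, and no estimator has less. The upper bounds in (b) are proved in Section 3. ∎

**Remark 2.7.** The ratio $\delta_n/\lambda_n^2$ may be as small a constant as we like, but (a) can fail when $\delta=0$. The example uses the idea behind [10], that one exact nonlinear measurement can encode many numbers.

Take $\mathcal O=E=Y$ and $\nu=\gamma$. Choose finitely many disjoint closed cubes in $U_i$, of diameter at most $2^{-i}$, that contain $P_iz$ with probability at least $1-2^{-i}$. Let $\psi_i\in C_c^\infty(U_i)$ take distinct integer values on these cubes. Choose $c_i>0$ with $c_i\|\psi_i\|_{C^1}\le2^{-i-1}$, and distinct indices $J_i$ with $\lambda_{J_i}\le2^{-i}c_i$. Then
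$$\Phi(z)=z+\sum_{i\ge1}c_i\psi_i(P_iz)e_{J_i}$$
satisfies Assumption 2.1, since $\Phi-I$ is $C^1$ and $\frac12$-Lipschitz. Rounding $\langle u,e_{J_i}\rangle/c_i$ identifies the cube with probability tending to one. So a single exact observation determines $u$ to any prescribed accuracy and confidence.

We do not know whether noise is needed for (2.1) when $a$ is not constant.

## 3. Constructing the optimal basis

A bounded number of observations locates $z$ well enough to freeze the linearization. The remaining observations are spent on its singular vectors. We count observations only, and make no claim about the cost of the following preparation.

Fix a compact $\mathcal C\subset\mathcal O$ and $\varepsilon\in(0,1/3]$, and take $\rho$ from (2.2). There are $k$ and $\beta>0$ such that
$$z,z'\in\mathcal C,\quad\|P_k(\Phi(z)-\Phi(z'))\|\le3\beta\quad\Longrightarrow\quad\|z-z'\|_E\le\rho. \tag{3.1}$$
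Otherwise compactness would produce two distinct points with the same image. Increasing $k$ preserves (3.1). Choose a finite $Z\subset\mathcal C$ such that $\Phi(Z)$ is a $\beta$-net of $\Phi(\mathcal C)$.

For $z'\in Z$, define $F_{z'}$ on $B(z')D(z')$ by
$$F_{z'}(B(z')z)=\Phi(z)-B(z')z .$$
By (2.2) this map is $\varepsilon$-Lipschitz. Kirszbraun's theorem [2] says that a Lipschitz map from a subset of a Hilbert space into a Hilbert space extends to the whole space with the same constant. We extend $F_{z'}$ to $Y$ in this way.

**Algorithm 1** (budget $n>k$, parameter $\delta\ge0$).

1. Observe $u$ along $e_1,\dots,e_k$. Choose $\hat z\in Z$ for which $P_k\Phi(\hat z)$ is closest to the data.
2. Observe $u$ along $\varphi_j(\hat z)$ for $j\le n-k$. Regard the result as a vector $y$ in their span.
3. Put $F=F_{\hat z}$ and $K=K_{\hat z}=\sum_{j\le n-k}w_j(\hat z)\,\varphi_j(\hat z)\otimes\varphi_j(\hat z)$. Solve $\hat x=K(y-F(\hat x))$ by fixed-point iteration, and return $\hat u=\hat x+F(\hat x)$.

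The iteration converges because it is an $\varepsilon$-contraction. To obtain a scheme in our sense, orthonormalize the vectors of Step 2 against those of Step 1, and pad the list if they are dependent. Then $Ky=K(u+\eta)$, where $\eta=\sum_i\eta_i\ell_i$.

**Lemma 3.1.** *If $z\in\mathcal C$ and the noise in Step 1 has norm at most $\beta$, then $z\in D(\hat z)$ and*
$$\|u-\hat u\|\le\frac{1+\varepsilon}{1-\varepsilon}\,\|(I-K)B(\hat z)z-K\eta\| .$$

*Proof.* Some point of $Z$ fits the data of Step 1 to within $2\beta$. Hence $\|P_k(\Phi(z)-\Phi(\hat z))\|\le3\beta$, and (3.1) applies. With $x=B(\hat z)z$ we then have $u=x+F(x)$ and
$$x-\hat x=(I-K)x-K\eta-K(F(x)-F(\hat x)).$$
Since $\|K\|\le1$, this gives $(1-\varepsilon)\|x-\hat x\|\le\|(I-K)x-K\eta\|$. Finally, $\|u-\hat u\|\le(1+\varepsilon)\|x-\hat x\|$. ∎

*Proof of the upper bound in Theorem 2.3.* Take $\mathcal C=\mathcal C_r$ and $\delta=0$, so that $K$ is an orthogonal projection. Enlarge $k$ until $r\|SQ_k\|_{X\to E}\le\rho$. For large $n$ we have $\sigma\le\beta$, so Lemma 3.1 applies.

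Let $\hat Q$ project onto the right singular vectors of $A(\hat z)$ with index above $n-k$, and put $f_0=f-Q_kf$. The vector $f_0$ lies in a fixed bounded finite-dimensional set and $Z$ is finite, so $\hat Qf_0\to0$ uniformly. Thus
$$\|(I-K)A(\hat z)f\|\le s_{n-k+1}(\hat z)\|\hat Qf\|\le s_{n-k+1}(\hat z)\big((r^2-\|f_0\|^2)^{1/2}+o(1)\big).$$
Two applications of (2.2) give $s_j(\hat z)\le\frac{1+\varepsilon}{1-\varepsilon}s_j(Sf_0)$. The error is therefore at most
$$\Big(\frac{1+\varepsilon}{1-\varepsilon}\Big)^2\big(\omega_{n-k}+o(\lambda_n)\big)+2\sigma .$$
Since $\omega_n\asymp\lambda_n$, it remains to take the tolerance small. ∎

*Proof of the upper bounds in Theorem 2.6(b).* Fix $\mathcal C$ and $\varepsilon$. Realize the errors as $\eta_i=\sqrt\delta\,\zeta(\ell_i)$, where $\zeta$ is white noise on $Y$, independent of $z$. For each fixed $z'\in Z$ put
$$G_{z'}=(I-K_{z'})B(z')z-\sqrt\delta\,K_{z'}\zeta .$$
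Under $\gamma$ this is a centered Gaussian vector. Its covariance has trace $R_{n-k}(z')=R_n(z')+O(\lambda_n^2)$ and norm $O(\lambda_n^2)$. Hence $\operatorname{Var}\|G_{z'}\|^2=O(n\lambda_n^4)$, and
$$N_n:=\sum_{z'\in Z}\big|\|G_{z'}\|^2-R_n(z')\big|\quad\text{satisfies}\quad\mathbb E_\gamma N_n=o(\tau_n).$$
So $N_n=o_{\mathbb P}(\tau_n)$ under $\nu$, and $\mathbb E_\nu N_n=o(\tau_n)$ if the density is bounded.

By Markov's inequality, the noise in Step 1 exceeds $\beta$ with probability $O(\delta^2)=o(\tau_n)$. Outside this event, and for $z\in\mathcal C$, (2.2) gives $R_n(\hat z)\le(1-\varepsilon)^{-2}R_n(z)$. Lemma 3.1 then yields
$$\|u-\hat u\|^2\le\frac{(1+\varepsilon)^2}{(1-\varepsilon)^4}R_n(z)+4N_n .$$

Since $\nu$ is tight, there are compact sets $\mathcal C_i\subset\mathcal O$ with $\nu(\mathcal C_i)\to1$. Use $\mathcal C_i$ and $\varepsilon=1/i$, and let $i=i(n)\to\infty$ slowly enough that $k=o(n)$ and the remainders above still vanish. This proves the bound in probability.

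For the mean-square bound, let $\mathcal C$ be the support of $\nu$, and project $\hat u$ onto a closed ball containing $\Phi(\mathcal C)$. The projection does not increase the error, and it bounds the error when Step 1 fails. Take expectations and let $\varepsilon\to0$ slowly. ∎

## 4. Optimal basis for semilinear PDEs

When the nonlinearity is of lower order, the law of $u$ stays close to $\gamma$ in relative entropy. This allows exact observations and a fixed basis. In this section $\delta=0$ and $T_n=\sum_{j>n}\lambda_j^2$. The numbers $\pi_j$ are those of Lemma 2.5 for $A=S$.

The first result does not need Assumption 2.1, and it holds equally in finite dimension greater than $n$.

**Theorem 4.1.** *Let $u$ be a random element of $Y$ whose law has finite relative entropy $H$ with respect to $\gamma$. For every scheme with exact data and every $1\le p\le n+1$,*
$$\big(\mathbb E\|u-\hat u\|^2\big)^{1/2}\ge\Big(T_n+\mathbb E\sum_{j\le n}\big(\min(\lambda_j,\lambda_p)^2-\lambda_{n+1}^2\big)(1-\pi_j)\Big)^{1/2}-\lambda_p\sqrt H. \tag{4.1}$$
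*The fixed basis $e_1,\dots,e_n$ satisfies*
$$\big(\mathbb E\|u-P_nu\|^2\big)^{1/2}\le\sqrt{T_n}+\lambda_{n+1}\sqrt{2H}. \tag{4.2}$$

Take $H=0$ and $p=1$, and suppose $\lambda_n>\lambda_{n+1}$. Then a scheme can be optimal only if $\pi_1=\dots=\pi_n=1$ almost surely, that is, $M=U_n$. Together with (4.2), this recovers the equivalence in [3, Theorem 2.4].

*Proof.* We use the Donsker–Varadhan inequality $\mathbb E\,W(u)\le H+\log\mathbb E_\gamma e^{W}$.

Let $V=\operatorname{Tr}(\Delta\Sigma(S,M)\Delta)$, a bounded function of the data. Under $\gamma$ and given the data, $\Delta u$ is Gaussian, and its covariance has trace $V$ and norm at most $\lambda_p^2$. By Lemma 2.4, the function
$$W=\frac{bV}{1+b\lambda_p^2}-b\|\Delta(u-\hat u)\|^2$$
has $\mathbb E_\gamma e^W\le1$. Since $\|\Delta\|\le1$,
$$\mathbb E\|u-\hat u\|^2\ge\frac{\mathbb EV}{1+b\lambda_p^2}-\frac Hb .$$
If $\mathbb EV>\lambda_p^2H$, the supremum of the right side over $b>0$ is $(\sqrt{\mathbb EV}-\lambda_p\sqrt H)^2$. Otherwise there is nothing to prove. Lemma 2.5 now gives (4.1).

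For $2b\lambda_{n+1}^2<1$ we have
$$\mathbb E_\gamma e^{b\|u-P_nu\|^2}=\prod_{j>n}(1-2b\lambda_j^2)^{-1/2}\le\exp\frac{bT_n}{1-2b\lambda_{n+1}^2}.$$
Thus $\mathbb E\|u-P_nu\|^2\le T_n/(1-2b\lambda_{n+1}^2)+H/b$. Minimizing over $b$ gives (4.2). ∎

Now consider (2.1) with $a=1$:
$$Lu+g(u)=f. \tag{4.3}$$
Let $\mathcal U_r$ be the set of solutions with $\|f\|_{L^2}\le r$. Put $\sigma_*=\|S\|_{L^2\to L^\infty}$ and $\Lambda=\max_{|t|\le2\sigma_*r}g'(t)$.

**Theorem 4.2.** *Let $\Omega,\kappa,g$ be as in Remark 2.2, and let $g'$ grow at most polynomially, as for $g(u)=u^3$.*

*(a) The basis of $L$ attains the Kolmogorov width asymptotically:*
$$\frac{r\lambda_{n+1}}{1+\Lambda\lambda_{n+1}}\le\mathcal K_n(\mathcal U_r)\le\sup_{u\in\mathcal U_r}\|u-P_nu\|\le r\lambda_{n+1}\big(1+\Lambda\sqrt{\lambda_1\lambda_{n+1}}\big).$$

*(b) Let $f$ be white noise. Both $\mathbb E\|u-P_nu\|^2$ and the infimum of $\mathbb E\operatorname{Tr}\operatorname{Cov}(u\mid y)$ over adaptive schemes with exact data equal $T_n(1+O(n^{-1/2}))$. The implied constant depends only on $\Omega$, $g$ and the ellipticity bounds of $\kappa$.*

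*(c) In the setting of (b), any sequence of schemes with mean squared error $(1+o(1))T_n$ satisfies*
$$\frac1n\,\mathbb E\sum_{j\le n}\Big(1-\frac{\lambda_{n+1}^2}{\lambda_j^2}\Big)(1-\pi_j)\to0 .$$

In particular, (a) and (b) are uniform in the scale on which the medium oscillates.

*Proof.* (a) Appendix B shows $\|u\|_\infty\le2\sigma_*r$ on $\mathcal U_r$. Write $|\cdot|_\kappa$ for the energy norm. Testing (4.3) with $u$ gives $|u|_\kappa\le r\sqrt{\lambda_1}$, and so $|g(u)|_\kappa\le\Lambda r\sqrt{\lambda_1}$. Since $u=S(f-g(u))$,
$$\|u-P_nu\|\le\lambda_{n+1}\big(r+\|(I-P_n)g(u)\|\big)\le\lambda_{n+1}\big(r+\sqrt{\lambda_{n+1}}\,|g(u)|_\kappa\big).$$

For the lower bound, let $u\in U_{n+1}$ have norm $r\lambda_{n+1}/(1+\Lambda\lambda_{n+1})$. Then $\|Lu\|\le r$, so $\|u\|_\infty\le\sigma_*r$ and
$$\|Lu+g(u)\|\le(\lambda_{n+1}^{-1}+\Lambda)\|u\|=r .$$
Thus $\mathcal U_r$ contains this sphere, and every $n$-dimensional space is orthogonal to one of its points.

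(b) Appendix B bounds $H$ in terms of the stated data, and shows $\lambda_j\asymp j^{-2/d}$. Hence $T_n\asymp n\lambda_n^2$. Apply (4.1) with $p=n+1$, and (4.2).

(c) Apply (4.1) with $p=\lceil\theta n\rceil$. Since $\lambda_p=O(\lambda_n)$, we get
$$\mathbb E\sum_{p\le j\le n}(\lambda_j^2-\lambda_{n+1}^2)(1-\pi_j)=o(n\lambda_n^2).$$
The indices $j<p$ contribute at most $\theta$ to the average in (c). Let $\theta\to0$. ∎

## Appendix A. Proof of the lower bound (2.4)

Convergence in probability is preserved under an absolutely continuous change of prior, so we may take $\nu=\gamma(\cdot\mid\mathcal O)$. Fix $\theta\in(0,1)$ and put
$$p=\lceil\theta n\rceil,\qquad m=\lceil\theta^{2\alpha+1}n\rceil,\qquad z_m=P_mz,\qquad A=A(z).$$
Constants in Steps 1–3 may depend on $\theta$.

**Step 1: linearization.** When $z_m\in\mathcal O$, define
$$A'=B(z_m)SQ_m,\qquad u'=\Phi(z_m)+A'\xi .$$
Otherwise set both to zero. We have $z_m\to z$ in $E$ in probability, and $\mathbb E_\gamma\|z-z_m\|^2=\|SQ_m\|_{HS}^2=O(\tau_n)$. Continuity of $B$ at $z$ therefore gives
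$$\|u-u'\|=o_{\mathbb P}(\sqrt{\tau_n}),\qquad\|AQ_m-A'\|_{HS}=o_{\mathbb P}(\sqrt{\tau_n}). \tag{A.1}$$

**Step 2: comparison with a Gaussian experiment.** Let $\mathbb Q$ be the law of $(\xi,y)$ when $\xi$ is white noise and the same scheme observes $u'$ instead of $u$. Under $\mathbb Q$, given $(z_m,y)$, the vector $u'$ is Gaussian with covariance $\Sigma'=\Sigma(A',M)$. For $\varepsilon,C_0>0$ consider the event
$$\mathcal B=\big\{z_m\in\mathcal O,\ \|B(z_m)\|\le C_0,\ \|u'-\hat u\|^2\le\operatorname{Tr}\Sigma'-\varepsilon\tau_n\big\}.$$
The first two conditions imply $\|\Sigma'\|\le C_1\lambda_n^2$ and $\operatorname{Tr}\Sigma'\le C_1\tau_n$. Lemma 2.4 and Markov's inequality give
$$\mathbb Q(\mathcal B)\le\exp\big(-b\varepsilon\tau_n+b^2C_1^2\lambda_n^2\tau_n\big).$$
With $b=\varepsilon/(2C_1^2\lambda_n^2)$ this is $e^{-cn}$, where $c=\varepsilon^2/(4C_1^2)$.

Now fix $\xi$ with $z\in\mathcal O$, and put $r_i=\langle u-u',\ell_i\rangle$. Each $r_i$ is determined by the earlier data, and $\sum_ir_i^2\le\|u-u'\|^2$ by orthonormality. The likelihood ratio of the two data laws is
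$$\mathcal L=\exp\sum_i\Big(\frac{\eta_i'r_i}{\delta}-\frac{r_i^2}{2\delta}\Big),\qquad\eta_i'=y_i-\langle u',\ell_i\rangle .$$
Under $\mathbb Q$ the $\eta_i'$ are independent $N(0,\delta)$, so $\mathcal L^2e^{-\sum_ir_i^2/\delta}$ has mean one. Thus $\mathbb E_{\mathbb Q}[\mathcal L^2\mid\xi]\le e^{\|u-u'\|^2/\delta}$, and Cauchy–Schwarz gives
$$\mathbb P(\mathcal B\mid\xi)\le\mathbb Q(\mathcal B\mid\xi)^{1/2}\,e^{\|u-u'\|^2/(2\delta)} .$$
Integrating over $\xi$, we obtain
$$\mathbb P(\mathcal B)\le\gamma(\mathcal O)^{-1}e^{-cn/4}+\mathbb P\big(\|u-u'\|^2>cn\delta/2\big).$$
This tends to zero by (A.1), because $n\delta\asymp\tau_n$. Since $\|B(z_m)\|$ is bounded in probability and $\varepsilon$ is arbitrary, (A.1) yields
$$\|u-\hat u\|\ge(\operatorname{Tr}\Sigma')^{1/2}-o_{\mathbb P}(\sqrt{\tau_n}). \tag{A.2}$$

**Step 3: moving the linearization to $z$.** The posterior mean of a linear model is the best linear estimator, so
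$$\operatorname{Tr}\Sigma(A',M)=\min_{N:\mathbb R^n\to Y}\ \|(I-NM^*)A'\|_{HS}^2+\delta\|N\|_{HS}^2 .$$
With $T=M^*A'$, the minimizer is $N=A'T^*(TT^*+\delta)^{-1}$. Its norm is at most $\|A'\|/(2\sqrt\delta)=O_{\mathbb P}(1)$. Using this $N$ in the same formula for $AQ_m$ gives
$$\big(\operatorname{Tr}\Sigma(AQ_m,M)\big)^{1/2}\le(\operatorname{Tr}\Sigma')^{1/2}+(1+\|N\|)\|AQ_m-A'\|_{HS}.$$
Both traces are $O_{\mathbb P}(\tau_n)$. So (A.1) and (A.2) imply
$$\|u-\hat u\|^2\ge\operatorname{Tr}\Sigma(AQ_m,M)-o_{\mathbb P}(\tau_n). \tag{A.3}$$

**Step 4: restoring the first $m$ modes.** This step is deterministic, with $A$ and $M$ held fixed. In the linear model $A\xi$, the operator $\Sigma(AQ_m,M)$ is the posterior covariance when $\xi_1,\dots,\xi_m$ are observed in addition to the data. Hence $\Sigma(A,M)-\Sigma(AQ_m,M)$ is positive semidefinite, has rank at most $m$, and is bounded by $AA^*$. Take $\Delta$ from Lemma 2.5, so that $\|\Delta\|\le1$ and $\|\Delta AA^*\Delta\|=s_p^2$. Then
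$$\operatorname{Tr}\Sigma(AQ_m,M)\ge\operatorname{Tr}(\Delta\Sigma(A,M)\Delta)-ms_p^2 .$$

For $p\le j\le n$,
$$(s_j^2-s_{n+1}^2)\,w_j(1-w_j)=\Big(1-\frac{s_{n+1}^2}{s_j^2}\Big)\delta w_j^2\ge\Big(1-\frac{s_{n+1}^2}{s_j^2}\Big)\delta w_n^2 .$$
The indices $j<p$ contribute at most $p$ to $nD_n$. The two parts of Lemma 2.5 therefore give
$$\operatorname{Tr}\Sigma(AQ_m,M)\ge R_n(z)+n\delta w_n^2D_n(z,M)-2p\delta-ms_p^2 .$$

Finally, $s_p^2\le C\|B(z)\|^2\theta^{-2\alpha}\lambda_n^2$. By the choice of $m$, for large $n$,
$$2p\delta+ms_p^2\le C\theta\,(1+\|B(z)\|^2)\,\tau_n,$$
with $C$ independent of $\theta$. Combine this with (A.3) and let $\theta\to0$ to obtain (2.4). ∎

## Appendix B. Elliptic equations

**The Gaussian field.** In the setting of (2.1), min–max comparison with the Laplacian gives $\lambda_j\asymp j^{-2/d}$, and $2/d>1/2$. The De Giorgi–Nash–Moser estimates [7, Theorems 8.16 and 8.29] say that $S:L^2(\Omega)\to C^{0,\vartheta}(\bar\Omega)$ is bounded for some $\vartheta>0$. All constants depend only on $\Omega$ and the ellipticity bounds. Consequently
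$$\sum_j\lambda_j^2e_j(x)^2\le\sigma_*^2,\qquad\mathbb E|z(x)-z(x')|^2\le C|x-x'|^{2\vartheta}.$$
By Kolmogorov's continuity criterion, $z\in C(\bar\Omega)$, and all moments of $\|z\|_\infty$ are bounded in terms of the same data. Martingale convergence gives $P_mz\to z$ in mean square in $C(\bar\Omega)$.

**The solution map.** We read (4.3) as $u+Sg(u)=z$, with $z\in C(\bar\Omega)$. Replace $g$ by $g_R(t)=\int_0^t\min(g',R)$. By strong monotonicity, $Lv+g_R(z+v)=0$ has a unique solution $v\in H_0^1$. Testing with $(\pm v-\|z\|_\infty)_+$ gives $\|v\|_\infty\le\|z\|_\infty$. So $u=z+v$ is continuous and
$$\|u\|_\infty\le2\|z\|_\infty. \tag{B.1}$$
For large $R$ the truncation is inactive, and monotonicity gives uniqueness.

For (2.1), put $\psi(t)=\int_0^ta$ and read the equation as $\psi(u)+Sg(u)=z$. The substitution $\tilde u=\psi(u)$ reduces it to the previous case. Thus $u\mapsto\psi(u)+Sg(u)$ is a $C^1$ bijection of $C(\bar\Omega)$.

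Its derivative $a(u)+Sg'(u)$ is Fredholm of index zero on both $C(\bar\Omega)$ and $L^2$. If it annihilates $h$, pairing with $g'(u)h$ shows that $g'(u)h=0$, and then $h=0$. The inverse function theorem now gives Assumption 2.1, with $B(z)=(a(u)+Sg'(u))^{-1}$.

For the second class in Remark 2.2, let $\Omega$ and $\mathbf a(x,\mathbf p)$ be smooth, with $\partial_{\mathbf p}\mathbf a$ uniformly positive definite. Take $Y=H_0^1$ and $E=W^{2,q}\cap H_0^1$ with $q>\max(d,2)$. Take $X=L^2$ and $S=(-\Delta)^{-1-s}$, so that the physical source is $(-\Delta)^{-s}\xi$. The first two conditions of Assumption 2.1 hold for large $s$.

The map $u\mapsto\Delta^{-1}\nabla\cdot\mathbf a(x,\nabla u)$ is $C^1$ on $E$ and injective by monotonicity. Its derivative is invertible on $E$ by $W^{2,q}$ theory, and on $Y$ by Lax–Milgram. As an operator on $Y$ it depends continuously on $u$, because $E\subset C^1(\bar\Omega)$. Let $\mathcal O$ be the range of this map and $\Phi$ its inverse.

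**The relative entropy.** For (4.3) with white-noise source, we claim that
$$H\le\tfrac12\,\mathbb E\big(\|g(u)\|_{L^2}^2+\sigma_*^2\|g'(u)\|_{L^2}^2\big). \tag{B.2}$$
By (B.1) and polynomial growth, this gives the bound used in Theorem 4.2. The computation is a finite-dimensional form of Ramer's change of variables [15].

Suppose first that $g'$ is bounded. Let $u^N\in U_N$ solve the Galerkin equation
$$Lu^N+P_Ng(u^N)=\xi^N:=\sum_{j\le N}\xi_je_j .$$
Put $x=Lu^N$ and $b=P_Ng(u^N)$, so that $x=\xi^N-b$. The map $x\mapsto\xi^N$ is a $C^1$ diffeomorphism of $U_N$ with Jacobian $I+T$, where $T=P_Ng'(u^N)S|_{U_N}$. The matrix $T$ is similar to the positive semidefinite matrix $S^{1/2}P_Ng'(u^N)S^{1/2}|_{U_N}$. Its eigenvalues $\mu_i$ are therefore nonnegative, and
$$\sum_i\mu_i^2\le\|T\|_{HS}^2\le\sigma_*^2\|g'(u^N)\|^2 .$$

As a function of $\xi^N$, the vector $b$ has the bounded derivative $I-(I+T)^{-1}$. Gaussian integration by parts gives $\mathbb E\langle\xi^N,b\rangle=\mathbb E\sum_i\mu_i/(1+\mu_i)$. The entropy of $x$ relative to the standard Gaussian law is thus
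$$\mathbb E\Big[\log\det(I+T)+\tfrac12\big(\|x\|^2-\|\xi^N\|^2\big)\Big]=\mathbb E\Big[\tfrac12\|b\|^2+\sum_i\Big(\log(1+\mu_i)-\frac{\mu_i}{1+\mu_i}\Big)\Big].$$
Each term of the last sum is at most $\mu_i^2/2$. By independence, $u^N+(z-P_Nz)$ has the same entropy relative to $\gamma$. That entropy is therefore bounded by the right side of (B.2), with $u^N$ in place of $u$.

Subtract the projection of (4.3) from the Galerkin equation and test with $u^N-P_Nu$. Monotonicity gives
$$\|u^N-P_Nu\|\le\lambda_1\|g'\|_\infty\|u-P_Nu\| .$$
Hence $u^N\to u$ in $L^2(\Omega)$, almost surely and in mean square. Relative entropy is lower semicontinuous under weak convergence, so (B.2) follows for bounded $g'$.

For general $g$, apply this to $g_R$. The corresponding solutions obey (B.1) and equal $u$ once $R$ is large. Since $|g_R|\le|g|$ and $g_R'\le g'$, dominated convergence and lower semicontinuity prove (B.2). ∎
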